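# Counting the robust states of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbances of size $\varepsilon$ leave a bounded system in $\mathbb R^n$ with $O(\varepsilon^{-n})$ states that can be told apart, which is also the size of the grids on which discrete abstractions are computed. For smooth dynamics, attainable sets can be approximated with an error quadratic in the cell size, which suggests the order $\varepsilon^{-n/2}$ instead. We show that neither exponent is the true one. Consider discrete-time systems with Lipschitz derivative in a bounded region of $\mathbb R^n$, $n\ge2$. Under any input signal, the number of initial states whose attainable sets remain disjoint is $O(\varepsilon^{-\kappa}\log(1/\varepsilon))$, where $\kappa=n-n/(2n+2)$. A system without inputs has $O(\varepsilon^{-(n-1/2)})$ disjoint robustly invariant sets. If such a system is safe with margin $\varepsilon$ from a connected initial set, its safety can be proved with $O(\varepsilon^{-\kappa}\log(1/\varepsilon))$ connected cells. For a single initial state with a sufficiently stable trajectory, the cells may be convex polytopes. All these exponents are attained, up to an arbitrarily small loss, by diffeomorphisms $C^2$-close to the identity. In the worst case, second order accuracy thus saves less than half a dimension, however the quantizer is designed. If non-invertible maps are admitted, no finite order of smoothness saves a whole dimension.

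**Index terms:** discrete abstraction, nonlinear system, formal verification, attainable set, invariant set, complexity.

## I. Introduction

Discrete abstractions replace a continuous system by a finite automaton, so that verification and synthesis problems can be solved automatically [1]–[3]. Their use is limited by their size, and it is natural to relate that size to the robustness of the property to be proved. Consider the system

$$
x_{k+1}=G(x_k,u_k)+d_k,\qquad \|d_k\|\le\varepsilon, \tag{1}
$$

whose state evolves in a bounded subset of $\mathbb R^n$. If $G$ is Lipschitz and a specification is met for all disturbances $d$, then a grid of mesh proportional to $\varepsilon$ suffices to prove that it is met for $d=0$ [4]. That grid has of the order of $\varepsilon^{-n}$ cells.

Smoothness offers a prospect of doing much better. Reißig [1] over-approximates the attainable sets of polyhedral cells with an error quadratic in their size, for systems of class $C^{1,1}$, and points out that this permits coarser quantizers. A cell of diameter $\sqrt\varepsilon$ is then propagated with an error of order $\varepsilon$, so one may hope that $\varepsilon^{-n/2}$ well chosen cells are enough. The automatic design of quantizers is left open in [1]. In this paper we ask what the best possible design can achieve.

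Behind that question lies a simpler one: how many states can (1) keep apart? A smooth map may have infinitely many sinks [5]. In the presence of noise only finitely many attractors remain [6], [7], and a noisy analog computer is no more powerful than a finite automaton [8]–[10]. The quantitative form of these facts is again the bound $O(\varepsilon^{-n})$, which holds because every attainable set contains a ball of radius $\varepsilon$. In the other direction, the map that applies $s\mapsto s-\varepsilon\sin(s/\sqrt\varepsilon)$ to each coordinate has bounded second derivatives, and it has of the order of $\varepsilon^{-n/2}$ disjoint robustly invariant cubes per unit volume. We are not aware of an earlier determination of the exponent.

We prove that the worst-case exponent is $n-\frac12$ for the number of disjoint robustly invariant sets. For the number of states that remain distinguishable, it is

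$$
\kappa=n-\frac{n}{2n+2}. \tag{2}
$$

In the plane, the two values are $3/2$ and $5/3$. The number $\kappa$ is also the worst-case exponent for the number of connected cells needed to prove the safety of a system without inputs from a connected initial set. The lower bound applies to convex cells in particular. It also applies to the number of states of any automaton that approximates the quantized behavior from a given initial state with accuracy $\varepsilon$, whatever its memory span.

The exponents have a simple explanation. Accumulated disturbances must be removed from time to time, and a smooth map can do so only while the state occupies a region of length $\sqrt\varepsilon$. That length is needed in just one direction at a time, so a volume $\varepsilon^{n-1/2}$ suffices. A state that waits $T$ steps for its turn occupies a volume $(T\varepsilon)^n$ in the meantime. Balancing $\varepsilon^{n-1/2}/T$ against $(T\varepsilon)^n$ gives $\varepsilon^\kappa$.

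Our upper bounds make this argument rigorous by combining the quadratic error estimate with the Brunn–Minkowski inequality. For the lower bounds we build a system that works in this way. Two ingredients of the construction are known. One is the encoding of stacks in the digits of real coordinates [11], [12]. The other is the spreading of an isotopy over a long periodic orbit of small balls [13], [14]. The new ingredients are a procedure that removes errors with only half of one coordinate left free, and its combination with a delay line.

Section II fixes the terminology. Section III bounds the number of robust states, and Section IV constructs small abstractions. The lower bounds are proved in Section V.

## II. Preliminaries

### A. Basic notation

We write $[a;b]=[a,b]\cap\mathbb Z$. Norms are Euclidean, $B$ is the closed unit ball of $\mathbb R^n$, and $\operatorname{vol}$ is Lebesgue measure. Operations on sets are pointwise, and primes on maps denote derivatives with respect to the state. The letters $c$ and $C$ stand for positive constants that depend only on $n$, and in Section V also on the order of smoothness $r$. Their values may change from line to line.

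We use two facts about nonempty compact convex sets $E,F\subseteq\mathbb R^n$ [15]. The *Brunn–Minkowski inequality* states that
$$\operatorname{vol}(E+F)^{1/n}\ge\operatorname{vol}(E)^{1/n}+\operatorname{vol}(F)^{1/n}.$$
The *cancellation law* states that $A+E\subseteq F+E$ implies $A\subseteq F$, for any set $A$.

### B. Perturbed systems

A trajectory of (1) with $d=0$ is *nominal*. The *attainable set* $R_k(z,u)$ consists of the values at time $k$ of all trajectories of (1) with initial state $z$ and input signal $u$. It is compact and connected.

States $z^1,\dots,z^P$ are *distinguishable at time $T$* under $u$ if the sets $R_T(z^i,u)$ are pairwise disjoint. They are *distinguishable* if this holds for all $T$.

For a system without inputs we omit $u$. A nonempty set $A$ is then *robustly invariant* if $G(A)+\varepsilon B\subseteq A$. We write $R_k(X_0)$ for the union of the sets $R_k(z)$ over $z\in X_0$, and $R(X_0)=\bigcup_{k\ge0}R_k(X_0)$.

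Our upper bounds rely on the following hypothesis.

**(H1)** We have $n\ge2$. Every map $G(\cdot,u)\colon\mathbb R^n\to\mathbb R^n$ is differentiable, and its derivative has Lipschitz constant $M>0$. Moreover, $0<2M\varepsilon\le1$, and $K\subseteq\mathbb R^n$ is nonempty and compact.

Neither invertibility nor a bound on the first derivative is assumed. We set

$$
\rho=\Big(\frac{\varepsilon}{2M}\Big)^{1/2},\qquad \Lambda=1+\ln\frac{2\rho}{\varepsilon},\qquad V=\operatorname{vol}(K+\rho B).
$$

Then $\varepsilon\le\rho$, and Taylor's formula gives

$$
\|G(x+\xi,u)-G(x,u)-G'(x,u)\xi\|\le\frac\varepsilon4\,\frac{\|\xi\|^2}{\rho^2}. \tag{3}
$$

### C. Abstractions

A *safety problem* $(G,X_0,S)$ consists of a system without inputs, a nonempty initial set $X_0$ and a safe set $S$. It has *margin $\varepsilon$* if $R(X_0)\subseteq S$.

A *certificate* is a finite collection of sets, called cells, whose union contains $X_0$, is contained in $S$, and is mapped into itself by $G$. If an abstraction of memory span $1$ in the sense of [1] proves safety, then its reachable cells form a certificate.

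To cover other kinds of abstractions, fix a covering of the state space by cells and an initial state $z_0$. A trajectory $x$ *generates* a sequence of cells $\Delta_0,\Delta_1,\dots$ if $x_k\in\Delta_k$ for all $k$. A finite automaton, possibly non-deterministic, generates the label sequences of its infinite paths from initial states. We call it an *$\varepsilon$-abstraction* if the following two conditions hold.

- It generates all sequences generated by the nominal trajectory from $z_0$.
- Every sequence it generates is generated by some trajectory of (1) from $z_0$.

The automaton may have been obtained with any memory span and with any auxiliary quantizer.

## III. Number of robust states

Define

$$
T=\Big\lceil\big(\Lambda^n\rho/\varepsilon\big)^{1/(n+1)}\Big\rceil,\qquad
N_\varepsilon=V\varepsilon^{-n}\big(\Lambda\varepsilon/\rho\big)^{n/(n+1)}. \tag{4}
$$

For fixed $M$ and $K$, we have $N_\varepsilon=O\big(\varepsilon^{-\kappa}(\log(1/\varepsilon))^{n/(n+1)}\big)$ as $\varepsilon\to0$.

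**Theorem 1.** *Assume (H1).*

*(i) Suppose that, under some input signal, $P$ states are distinguishable at time $T$ and their nominal trajectories stay in $K$ up to that time. Then $P\le CN_\varepsilon$.*

*(ii) If the system has no inputs, then $K$ contains at most $CVM^{1/2}\varepsilon^{-(n-1/2)}$ pairwise disjoint robustly invariant sets.*

The proof charges each state with all the points that the nominal dynamics carries into its attainable set. The next lemma estimates their volume.

**Lemma 1.** *Assume (H1). Let $x$ be a nominal trajectory with input $u$, and let $T\ge1$ be any integer. For $k\in[1;T]$, let $\Omega_k$ be the set of points of $x_k+\rho B$ whose nominal trajectory, started at time $k$, lies in $R_T(x_0,u)$ at time $T$. Then at least one of the following holds:*

$$
\operatorname{vol}\Omega_k\ge c\rho\varepsilon^{n-1}\ \text{ for some }k\in[1;T], \tag{5}
$$

$$
\sum_{k=1}^T\operatorname{vol}\Omega_k\ge cT\,(T\varepsilon/\Lambda)^n. \tag{6}
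$$

*Proof.* Set $A_k=G'(x_k,u_k)$ and define compact convex sets by

$$
F_0=\{0\},\qquad F_{k+1}=A_kF_k+\tfrac\varepsilon2B. \tag{7}
$$

On $\rho B$, the remainder in (3) has norm at most $\varepsilon/4$, so it can be compensated by the disturbance. By induction,

$$
F_0,\dots,F_{k-1}\subseteq\rho B\quad\text{implies}\quad x_k+F_k\subseteq R_k(x_0,u). \tag{8}
$$

In that case $\Omega_k$ contains $x_k+(F_k\cap\rho B)$.

We will use the following observation twice. If a convex set contains $\frac\varepsilon4B$ and is not contained in $\frac\rho2B$, then its intersection with $\frac\rho2B$ contains a cone of height $\rho/2$ over a disc of radius $\varepsilon/4$. That intersection therefore has volume at least $c\rho\varepsilon^{n-1}$.

If $F_k\not\subseteq\rho B$ for some $k\le T$, then (5) holds for the least such $k$. Assume from now on that $F_k\subseteq\rho B$ for all $k\le T$. Define convex sets backwards in time by

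$$
E_T=\tfrac12F_T,\qquad E_k=\{\xi\mid A_k\xi\in E_{k+1}\}.
$$

Since $A_kF_k\subseteq F_{k+1}$, we have $E_k\supseteq\frac12F_k\supseteq\frac\varepsilon4B$ for $k\in[1;T]$.

Suppose $E_k\not\subseteq\frac\rho2B$ for some $k\in[1;T]$, and take the largest such $k$. Let $\xi_k\in E_k\cap\frac\rho2B$ and $\xi_{j+1}=A_j\xi_j$. Then $\xi_j\in E_j\cap\frac\rho2B$ for all $j\in[k;T]$. Write the nominal trajectory from $x_k+\xi_k$ as $x_j+\xi_j+e_j$, where $e_k=0$.

If $e_j\in\frac12F_j$, then $\|\xi_j+e_j\|\le\rho$, and (3) gives
$$e_{j+1}\in A_je_j+\tfrac\varepsilon4B\subseteq\tfrac12F_{j+1}.$$
Hence $\xi_T+e_T\in F_T$, and (8) shows $x_k+\xi_k\in\Omega_k$. Thus (5) holds again.

It remains to treat the case that $E_k\subseteq\frac\rho2B$ for all $k\in[1;T]$. Since $E_1$ is bounded, $A_1,\dots,A_{T-1}$ are invertible. Set $a_k=|\det A_k|^{1/n}$ and $r_k=(\operatorname{vol}F_k/\operatorname{vol}B)^{1/n}$. Comparing the volumes of $E_1$ and $\frac\rho2B$ gives

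$$
r_T\le\rho\,a_1\cdots a_{T-1}. \tag{9}
$$

The Brunn–Minkowski inequality applied to (7) gives
$$a_kr_k\le r_{k+1}-\frac\varepsilon2\le r_{k+1}\exp\Big(-\frac{\varepsilon}{2r_{k+1}}\Big).$$
Multiply these inequalities over $k\in[1;T-1]$, and use (9) and $r_1=\varepsilon/2$, to obtain
$$\sum_{k=1}^T\frac{\varepsilon}{2r_k}\le\Lambda.$$
The harmonic mean of $r_1,\dots,r_T$ is thus at least $T\varepsilon/(2\Lambda)$. The power mean inequality yields $\sum_kr_k^n\ge T\,(T\varepsilon/(2\Lambda))^n$. Since $\Omega_k\supseteq x_k+F_k$, this proves (6). ∎

*Proof of Theorem 1.* (i) By the choice of $T$ in (4), both (5) and (6) imply $\sum_k\operatorname{vol}\Omega_k\ge c\rho\varepsilon^{n-1}$. For each $k$, the sets $\Omega_k$ that belong to the $P$ states are pairwise disjoint subsets of $K+\rho B$. Hence $Pc\rho\varepsilon^{n-1}\le TV$, which gives the claim.

(ii) Let $A\subseteq K$ be robustly invariant and $x_0\in A$. Since $\operatorname{vol}\Omega_k\le\operatorname{vol}(\rho B)$, alternative (6) fails for a sufficiently long horizon. So $K+\rho B$ contains a set of volume at least $c\rho\varepsilon^{n-1}$ all of whose nominal trajectories enter $A$. A trajectory cannot enter two disjoint robustly invariant sets. The number of these sets is therefore at most $CV/(\rho\varepsilon^{n-1})$. ∎

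Part (i) is a statement about a finite horizon. For fixed $M$ and $K$, and after about $\varepsilon^{-1/(2n+2)}$ steps, at most $\kappa\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits about the initial state can be recovered without error, even from an exact measurement of the current state.

## IV. Construction of small abstractions

We now turn Theorem 1 into a bound on the size of certificates. To obtain convex cells we require that the disturbed trajectories remain in the range where (3) is effective:

$$
R_k(z_0)\subseteq G^k(z_0)+\tfrac\rho4B\qquad\text{for all }k\ge0. \tag{10}
$$

**Theorem 2.** *Assume (H1), and let $(G,X_0,S)$ be a safety problem with margin $\varepsilon$ and $S\subseteq K$.*

*(i) If $X_0$ is connected, there is a certificate consisting of at most $CN_\varepsilon$ connected cells.*

*(ii) If $X_0=\{z_0\}$ and (10) holds, there is a certificate consisting of at most $CN_\varepsilon$ convex polytopes.*

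*In both cases, $G$ maps each cell into a single cell.*

*Proof.* Since $V\ge c\rho^n$ and $n-n/(n+1)\ge4/3$, we have

$$
T+\Lambda\rho/\varepsilon\le CN_\varepsilon. \tag{11}
$$

Let $x$ be a nominal trajectory that starts in $X_0$.

(i) Each set $R_k(X_0)$ is connected. Let $\Delta_k$ be the connected component of $R(X_0)$ that contains it. Every component arises in this way. The set $G(\Delta_k)+\varepsilon B$ is a connected subset of $R(X_0)$, so it lies in $\Delta_{k+1}$. In particular, no new component appears after the first repetition in the sequence $\Delta_0,\Delta_1,\dots$

If there are at least $P+T$ components, then $\Delta_0,\dots,\Delta_{P+T-1}$ are therefore distinct. As $R_T(x_i)\subseteq\Delta_{i+T}$, the states $x_0,\dots,x_{P-1}$ are distinguishable at time $T$. By Theorem 1 and (11), the components form a certificate of the required size.

(ii) Define $A_k$ and $F_k$ as in (7), and set $P_k=x_k+F_k$. By (8), (10) and induction, $P_k\subseteq R_k(z_0)\subseteq S$ and $F_k\subseteq\frac\rho4B$ for all $k$. Estimate (3) gives

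$$
G(P_k)+\tfrac\varepsilon4B\subseteq P_{k+1}. \tag{12}
$$

We show that this sequence of convex sets closes up early.

Condition (10) implies $\varepsilon\le\rho/4$. Set $\theta=1-\varepsilon/\rho$. Then $(1-\theta)F_{k+1}\subseteq\frac\varepsilon4B$, so the cancellation law yields
$$A_kF_k+\tfrac\varepsilon4B\subseteq\theta F_{k+1}.$$
Together with (3), this shows

$$
G(x_k+sF_k)\subseteq x_{k+1}+\theta sF_{k+1}\qquad\text{for }0\le s\le4. \tag{13}
$$

Moreover, $R_k(z_0)\subseteq x_k+4F_k$ by (3), (7) and induction.

Apply Theorem 1(i) to the states $x_0,x_1,\dots$, and note that $R_T(x_k)\subseteq R_{k+T}(z_0)$. We obtain indices $1\le i<j\le CN_\varepsilon$ and a point $y\in R_i(z_0)\cap R_j(z_0)$. By (13), the point $G^t(y)$ is within distance $\rho\theta^t$ of both $x_{i+t}$ and $x_{j+t}$. Thus

$$
\|x_{j+t}-x_{i+t}\|\le2\rho\theta^t\qquad\text{for all }t\ge0. \tag{14}
$$

Let $s_t\ge0$ be the least number with $F_{j+t}\subseteq(1+s_t)F_{i+t}$. Then $s_0\le\rho/\varepsilon$. By (14), the matrix $A_{j+t}-A_{i+t}$ maps $\frac\rho4B$ into $\theta^t\frac\varepsilon4B$. Hence

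$$
F_{j+t+1}\subseteq(1+s_t)A_{i+t}F_{i+t}+\tfrac\varepsilon2B+\theta^t\tfrac\varepsilon4B\subseteq(1+\theta s_t+\theta^{t+1})F_{i+t+1}.
$$

It follows that $s_t\le\theta^t(\rho/\varepsilon+t)$. For $H=\lceil C\Lambda\rho/\varepsilon\rceil$ with $C$ large enough, this estimate and (14) give

$$
P_{j+H}\subseteq P_{i+H}+\tfrac\varepsilon8B. \tag{15}
$$

For each $k<j+H$, choose a convex polytope $\Delta_k\subseteq P_k$ with $P_k\subseteq\Delta_k+\frac\varepsilon8B$. By (12) and the cancellation law, $G(\Delta_k)\subseteq\Delta_{k+1}$ for $k<j+H-1$. Using (15) as well, we obtain $G(\Delta_{j+H-1})\subseteq\Delta_{i+H}$. Finally, $\Delta_0=\{z_0\}$, and $j+H\le CN_\varepsilon$ by (11). ∎

## V. Sharpness of the bounds

In this section we show that none of the exponents in Theorems 1 and 2 can be lowered.

**Theorem 3.** *Let $n\ge2$, $M>0$ and $\gamma>0$. For every sufficiently small $\varepsilon>0$ there are $C^\infty$-diffeomorphisms $G_1$ and $G_2$ of $\mathbb R^n$ with the following properties. They equal the identity outside $B$, and their second derivatives, as well as those of their inverses, are bounded by $M$. Moreover:*

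*(i) $G_1$ has at least $\varepsilon^{-(n-1/2)+\gamma}$ pairwise disjoint robustly invariant subsets of $B$.*

*(ii) $G_2$ has at least $\varepsilon^{-\kappa+\gamma}$ distinguishable states in $B$.*

*(iii) There is a safety problem $(G_2,\{z_0\},S)$ with margin $\varepsilon$, where $S$ is a union of at most $\varepsilon^{-\gamma}$ cubes of a uniform grid, for which every certificate with connected cells has at least $\varepsilon^{-\kappa+\gamma}$ cells.*

*(iv) Every $\varepsilon$-abstraction of $G_2$ for that grid and that initial state has at least $\varepsilon^{-\kappa+\gamma}$ states.*

*The problem in (iii) also satisfies (10).*

The maps we construct are sampled versions of periodically switched differential equations. If invertibility is given up, the construction extends to any order of smoothness.

**Theorem 4.** *For all integers $n,r\ge2$ there is a constant $M_r$ with the following property. For every $\gamma>0$ and every sufficiently small $\varepsilon>0$ there are $C^\infty$-maps $G_1,G_2\colon\mathbb R^n\to\mathbb R^n$, with all derivatives up to order $r$ bounded by $M_r$, for which (i)–(iv) of Theorem 3 hold with $B$ replaced by $2B$, and with $n-\frac12$ and $\kappa$ replaced by*
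$$n-1+\frac1r\qquad\text{and}\qquad n-\frac{n}{n+1}\Big(1-\frac1r\Big),$$
*respectively.*

### A. Separated cycles

All four conclusions follow from the existence of many stable periodic points that can be told apart by coarse observations.

**Lemma 2.** *Let a continuous map $G$ permute a finite set $Z\subseteq2B$, and let $0<\delta\le1$. Assume:*

*(A) $R_k(z)\subseteq G^k(z)+\frac\delta5B$ for all $z\in Z$ and $k\ge0$.*

*(B) For any distinct $z,z'\in Z$ there are $k\ge0$ and a partition of $Z$ into two sets at distance at least $\delta$, one containing $G^k(z)$ and the other containing $G^k(z')$.*

*Then the states in $Z$ are distinguishable, and the robustly invariant sets $R(\{z\})$ belonging to different cycles of $Z$ are disjoint.*

*Suppose in addition that $Z$ is a single cycle and $z_0\in Z$. Take a grid of closed cubes of diameter $\delta/5$, and let $S$ be the union of those that meet $R(\{z_0\})$. Then $S$ consists of at most $C\delta^{-n}$ cubes. Every certificate for $(G,\{z_0\},S)$ with connected cells has at least $|Z|$ cells, and every $\varepsilon$-abstraction has at least $|Z|$ states.*

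*Proof.* If $R_i(z)$ meets $R_j(z')$, then (A) shows $\|G^{i+k}(z)-G^{j+k}(z')\|\le2\delta/5$ for all $k$. By (B), $G^i(z)=G^j(z')$. This proves the first two claims.

Every point of $S$ is within distance $2\delta/5$ of $Z$, which bounds the number of cubes. It also shows that no connected subset of $S$ meets both parts of a partition as in (B).

The cells of a certificate cover $Z$. If a connected cell $\Delta$ contained two points of $Z$, then for some $k$ the connected set $G^k(\Delta)\subseteq S$ would meet both parts of such a partition. So there are at least $|Z|$ cells.

Finally, suppose an $\varepsilon$-abstraction has fewer than $|Z|$ states. Consider a path labeled by cubes $\Delta_k\ni G^k(z_0)$. It visits the same state at two times $i<j<|Z|$. The automaton therefore also generates $\Delta_0,\dots,\Delta_{i-1},\Delta_j,\Delta_{j+1},\dots$, and so does some trajectory of (1) from $z_0$. By (A), $\|G^{i+k}(z_0)-G^{j+k}(z_0)\|\le2\delta/5$ for all $k$, which contradicts (B). ∎

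### B. Programs

A *program* is a finite sequence of smooth vector fields $f_1,\dots,f_J$, its *pieces*, with compact supports in the interior of $B$. Its *cost* is $\sum_i\sup\|f_i''\|$.

A *solution* follows each piece for one unit of time, in order, and then starts over. One pass through the pieces is a *period*, and it defines the *period map*. An *$\varepsilon$-solution* may in addition make finitely many jumps, of total length at most $\varepsilon$ in each period.

We say that a program *stores* a finite set $Z$ with parameters $(\varepsilon_0,\Gamma,\delta)$ if the following hold.

- **(a)** The period map permutes $Z$.
- **(b)** For $\varepsilon\le\varepsilon_0$, every $\varepsilon$-solution from a point of $Z$ stays in $B$, and stays within distance $\Gamma\varepsilon$ of the solution from the same point.
- **(c)** For any distinct $z,z'\in Z$ there is a partition of $Z$ into two sets, containing $z$ and $z'$ respectively, which the flow at some time carries to sets at distance at least $\delta$.

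The next lemma is a quantitative form of the device in [14]. It allows us to work with programs of large cost.

**Lemma 3.** *Suppose a program of cost $A$ stores $Z$ with parameters $(\varepsilon_0,\Gamma,\delta)$, where $\delta\le1/3$, and let $q\ge16$ be an integer. Then some program of cost at most $A/2+C/q$ stores a set $\tilde Z$ with parameters $(2\varepsilon_0/q^2,\,q\Gamma,\,2\delta/q)$. The cycles of $\tilde Z$ correspond to those of $Z$ and are $q$ times as long.*

*Proof.* Reparametrize a period to $[0,1]$ so that the program becomes a field $f(t,\cdot)$, piecewise constant in $t$, with $\|f''(t,\cdot)\|\le A$.

Let $\Theta$ be the rotation by $2\pi/q$ in the first two coordinates, and let $p=(3/4,0,\dots,0)$. Set $\sigma=2/q$ and $h_k(x)=\Theta^k(p+\sigma x)$. The balls $h_k(B)$, $k\in[0;q-1]$, lie in $\frac78B$. Their mutual distances are at least
$$\tfrac32\sin(\pi/q)-2\sigma\ge\sigma/3.$$

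The new program has two phases. In the first, for $s\in[0,1]$, it applies in each ball $h_k(B)$ the image under $h_k$ of the field $q^{-1}f((k+s)/q,\cdot)$. These fields have disjoint supports, and their second derivatives are bounded by $A/(q\sigma)=A/2$. In the second phase it rotates $\frac78B$ rigidly by the angle $2\pi/q$, using a fixed cut-off function. This costs at most $C/q$.

The new period map sends $h_k(x)$ to $h_{k+1}(y)$, where $y$ is the image of $x$ under the old flow from time $k/q$ to time $(k+1)/q$. Let $Z_t$ be the image of $Z$ under the old flow at time $t$, and set
$$\tilde Z=\bigcup_{k=0}^{q-1}h_k(Z_{k/q}).$$
This gives (a) and the claim about cycles.

The rotation is an isometry, so a jump in the second phase is equivalent to a jump of the same length at the end of the first. An $\varepsilon$-solution from $\tilde Z$ is therefore a scaled copy of a tail of an old $(q\varepsilon/\sigma)$-solution from $Z$, as long as the latter stays in $B$. It does stay there if $q\varepsilon/\sigma\le\varepsilon_0$. The deviation is then at most $q\Gamma\varepsilon$, which proves (b).

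Points of $\tilde Z$ in different balls are separated at time $0$, by a distance of at least $\sigma/3\ge\sigma\delta$. For two points in the same ball, use the old property (c). By (a), the separating time may be taken later than the first old period. The two parts are scaled by $\sigma$, and the points in the other balls may be added to either part. This proves (c). ∎

### C. A machine that corrects its errors

Fix integers $r\ge2$ and $\ell\ge1$, and set

$$
m=(n+1)\ell,\qquad\lambda=(r-1)\ell,\qquad D=rm,\qquad N=(n-1)D+m. \tag{16}
$$

Each coordinate will have room for about $D$ digits above the level of the disturbance, and $N$ digits will be stored in all. For $r=2$, this leaves half of one coordinate free.

**Proposition 1.** *Let $b$ be a sufficiently large integer and $\beta=9b$. There is a program that stores a set $Z$ with parameters $(\beta^{-D-4},\,\beta^{D-m+6},\,\beta^{-2})$ and has the following properties.*

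- *Its number of pieces depends only on $n$, $r$ and $\ell$.*
- *The derivatives of its pieces up to order $r$ are bounded by $C\beta^{r+1}$.*
- *The separating times in (c) can be chosen between consecutive pieces.*

*One can arrange that $Z$ has at least $b^N$ cycles, or alternatively that $Z$ is a single cycle of length at least $b^{N+\lambda}$.*

*Proof.* We work on the cylinder $(\mathbb R/100\mathbb Z)\times[-4,4]^{n-1}$, with angular coordinate $x_1$. For small $c$, the map

$$
\iota(x)=c\,\Big((5+x_2)\cos\frac{\pi x_1}{50},\ (5+x_2)\sin\frac{\pi x_1}{50},\ x_3,\dots,x_n\Big)
$$

embeds the cylinder in the interior of $B$. It changes distances and bounds on derivatives by constant factors only. For large $b$, these factors are absorbed by the stated parameters.

*Step 1: Stacks.* A *stack* of *load* $L$ is a word $w=(w_1,\dots,w_L)$ with digits in $[-2b;2b]$. The digit $w_a$ has *depth* $a$ and *height* $L+1-a$, and $w_1$ is the top digit. Set
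$$\operatorname{val}(w)=4\sum_{a=1}^Lw_a\beta^{-a}.$$
A real number $s$ *represents $w$ with error $e$* if $s=\operatorname{val}(w)+e\beta^{-L}$ and $|e|\le1$. Since $8b+1\le\beta$, downward induction on $a$ then gives

$$
|s-\operatorname{val}(w_1,\dots,w_a)|\le\beta^{-a}\qquad\text{for all }a\in[0;L]. \tag{17}
$$

In particular, $|s|\le1$.

The values of distinct words of length $a$ are distinct multiples of $4\beta^{-a}$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. For any map $\phi\colon[-2b;2b]\to[-2b;2b]$, define

$$
\Phi_{a,\phi}(s)=\sum_{v\in[-2b;2b]^a}\phi(v_a)\,\chi\big(\beta^a(s-\operatorname{val}v)\big).
$$

The terms have disjoint supports. By (17), $\Phi_{a,\phi}(s)=\phi(w_a)$ whenever $s$ represents a stack $w$ of load at least $a$. For $k\le r$, the $k$th derivative of $\Phi_{a,\phi}$ is bounded by $C\beta^{1+ka}$.

*Step 2: Gates.* Let the coordinates $x_1,\dots,x_n$ represent $n$ stacks. We use two kinds of *gates*.

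- The scaling $x_i\mapsto x_i/\beta$ pushes a zero onto stack $i$. Its inverse removes a zero from the top.
- For $i\ne j$, the shear $x_j\mapsto x_j+4\beta^{-a'}\Phi_{a,\phi}(x_i)$ reads the digit at depth $a$ of stack $i$. It adds the image of that digit under $\phi$ to the digit at depth $a'$ of stack $j$.

We use a shear only if the resulting digit lies in $[-2b;2b]$ and

$$
a'\ge r(a-1). \tag{18}
$$

Under (18), the $k$th derivative of the added function is bounded by $C\beta^{k+1}$ for $k\le r$. Neither kind of gate changes the errors with which the stacks are represented.

Each gate is the time-one map of a vector field, which is linear for a scaling and is the added term for a shear. For times up to $1$, the flows of these fields have Lipschitz constant at most $C\beta^2$. They move the points in question along segments in $[-1,1]^n$. Multiply each field by a fixed cut-off function that equals $1$ on $[-2,2]^n$ and has support in $(-3,3)^n$. The resulting pieces have the required derivative bounds.

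We can now *transfer* a top digit from stack $i$ to stack $j$ and apply to it any permutation $\varpi$ of $[-b;b]$, provided the digit lies in that range:

1. Push a zero onto $j$.
2. Add $\varpi(\text{top of }i)$ to the top of $j$.
3. Subtract $\varpi^{-1}(\text{top of }j)$ from the top of $i$.
4. Remove the zero from the top of $i$.

There is one further operation, which involves no motion at all. If the bottom digit of a stack is zero, we may *drop* it. The same real number then represents the shorter stack, and its error is divided by $\beta$.

*Step 3: Removal of errors.* In the *standard layout*, all digits lie in $[-b;b]$, stack $1$ has load $D-2\lambda$, and every other stack has load $D-\lambda$. By (16), these loads lie between $m$ and $D$, and they add up to $N$. For $i=1,\dots,n$ in turn, we carry out the following round.

Transfer digits from stack $i$ until every other stack has load $D$. Stack $i$ then has load $m$. Push a zero onto it. Choose $j\ne i$, and call the upper $D-m$ digits of stack $j$ the *ballast*. The ballast can be transferred onto stack $i$ and back. Label the remaining positions of the two stacks by stack and height, and list them as

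$$
(i,1),\ (j,1),\ (i,2),\ (j,2),\ \dots,\ (j,m),\ (i,m+1). \tag{19}
$$

Let $(i,s)$ and $(j,s')$ be neighbors in this list, so that $s'\in\{s-1,s\}$. A shear may read either of these positions and write to the other:

- With the ballast on $j$, the position $(i,s)$ has depth $a=m+2-s$, and $(j,s')$ has depth $a'=D+1-s'$. Then $a'\ge rm+1-s\ge r(a-1)$.
- With the ballast on $i$, the position $(j,s')$ has depth $a=m+1-s'$, and $(i,s)$ has depth $a'=D+2-s$. Then $a'\ge rm+1-s'\ge r(a-1)$.

Moving the ballast as needed, we can therefore act on two neighboring digits by three shears:
$$(v,w)\mapsto(v,v+w)\mapsto(-w,v+w)\mapsto(-w,v).$$
All intermediate digits lie in $[-2b;2b]$. Hence the digits in the positions (19) can be rearranged arbitrarily, up to signs that are known in advance.

First, bring each of the $m$ original digits of stack $i$ in turn to position $(i,m+1)$. With the ballast on $j$, transfer it to stack $j$ and back.

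Next, restore the digits of stack $j$ to their positions. Place the $m$ digits of stack $i$ in their original order at heights $2,\dots,m+1$, so that the zero is at the bottom. Drop that zero. Finally, undo the initial transfers. This ends the round.

The $n$ rounds together form the *refresh procedure*. It has the following properties.

1. Its number of gates is independent of $b$.
2. All loads stay between $m$ and $D+1$.
3. Every stack has its error divided by $\beta$ once.
4. Every digit returns to its position in the standard layout, and is transferred from the top of a stack at least once on the way.

Since the permutation in a transfer is ours to choose, the procedure can apply any prescribed permutation of $[-b;b]$ to each of the $N$ digits.

*Step 4: The delay line.* Fix a smooth function $\zeta\colon\mathbb R/100\mathbb Z\to[0,1]$ that equals $1$ on $[-20,20]$ and $0$ on $[30,70]$. For $0<\nu\le10$, consider the speed $v=\nu+(10-\nu)\zeta$. The time $\int_0^{100}ds/v(s)$ of a round trip depends continuously on $\nu$, equals $10$ for $\nu=10$, and is at least $40/\nu$. Choose $\nu$ so that this time equals the integer $Q=\beta^\lambda$.

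Introduce the coordinate
$$\tau=10\int_0^{x_1}\frac{ds}{v(s)}\ \in\ \mathbb R/10Q\mathbb Z.$$
It agrees with $x_1$ on $[-20,20]$, and $1\le d\tau/dx_1\le Q$.

The *delay piece* is the field $(v(x_1),0,\dots,0)$, multiplied by a fixed cut-off function of $(x_2,\dots,x_n)$ that equals $1$ on $[-2,2]^{n-1}$. Its derivatives up to order $r$ are bounded by $C$. Where the cut-off function equals $1$, its time-one map increases $\tau$ by $10$.

Our program is the refresh procedure followed by the delay piece. Say that a point is *in slot $k\in\mathbb Z/Q\mathbb Z$* if $\tau-10k,x_2,\dots,x_n$ represent stacks in the standard layout. Points in slots $k\ne0$ lie outside the supports of the gates. Each period thus refreshes the content of slot $0$ and then advances all slots by one.

Let $Z$ consist of the points, in any slot, that represent with error zero a tuple of $N$ digits from a given product set. We make one of two choices.

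- Take all tuples in $[-b;b]^N$ and prescribe the identity for each digit. Then $Z$ has at least $b^N$ cycles.
- Take distinct primes $p_1,\dots,p_N$ in $[b,2b]$, which exist for large $b$. Restrict the $i$th digit to $p_i$ values and permute these cyclically. By the Chinese remainder theorem, $Z$ is one cycle, of length $Qp_1\cdots p_N\ge b^{N+\lambda}$.

In both cases (a) holds.

*Step 5: Effect of the jumps.* Consider an $\varepsilon$-solution from $Z$, where $\varepsilon\le C\beta^{-D-4}$. Suppose for the moment that its errors stay bounded by $1$.

Jumps of total length $d$ during a gate displace the solution by at most $C\beta^2d$ from the jump-free solution that begins that gate at the same point. In particular, the solution stays where the cut-off function equals $1$. Since loads are at most $D+1$, the jumps in one refresh procedure change each error by at most $C\beta^{D+3}\varepsilon$ in total.

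Between two refresh procedures, the jumps have total length at most $Q\varepsilon$. They change $\tau$ by at most $Q^2\varepsilon$, and each other coordinate by at most $Q\varepsilon$. In the standard layout, this changes each error by at most $\beta^D\varepsilon$.

Let $\mu=C\beta^{D+3}\varepsilon$ bound the sum of all these changes over one round trip. For large $b$ we have $3\mu\le1$. If all errors are at most $2\mu$ when a refresh procedure begins, they stay at most $3\mu$ throughout the round trip. When the next procedure begins, they are at most $3\mu/\beta+\mu\le2\mu$. By induction, all errors are at most $3\mu$ forever, which justifies the supposition.

Loads are at least $m$, and $dx_1/d\tau\le1$. The distance from the unperturbed solution is therefore at most $C\beta^{-m}\mu$ between gates and on the delay line. During gates it is at most $C\beta^{2-m}\mu\le C\beta^{D-m+5}\varepsilon$. This proves (b).

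*Step 6: Separation.* If $z$ and $z'$ are in different slots, wait until $z$ is in slot $0$. That slot is at distance at least $8$ from all others.

If they are in the same slot, they differ in some digit. Wait until this digit is on top of a stack and about to be transferred. By (17), points being refreshed whose top digits in that stack differ are at least $2/\beta$ apart. As one part of the partition, take the points being refreshed that have the same top digit as the image of $z$. This proves (c). ∎

### D. Proofs of the lower bounds

*Proof of Theorem 3.* Take $r=2$, so that $D=2m$, and set $A_*=\min\{M,1\}/10$. Fix $q\ge16$ so large that the term $C/q$ in Lemma 3 is at most $A_*/4$. For fixed $\ell$, the program of Proposition 1 has cost $O(\beta^3)$. Apply Lemma 3 to it $\lceil4\log_2\beta\rceil$ times. For large $b$, the resulting program has cost at most $A_*$. Let $G$ be its period map, and let $Z$ be the set it stores.

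A field supported in $B$ satisfies $\sup\|f'\|\le\sup\|f''\|$. By the variational equations, all flow maps within one period have Lipschitz constant at most $e^{A_*}\le2$. Likewise, $G$ and $G^{-1}$ have second derivatives bounded by $A_*e^{3A_*}\le M$.

Trajectories of (1) are samples of $\varepsilon$-solutions. Also, a separation as in (c) yields a separation by at least half the distance at the beginning of the same period. Hence there is a constant $\alpha\ge1$, depending on $q$ but not on $\ell$, such that the following holds for large $b$:

$$
\begin{aligned}
&\text{(B) holds with }\delta=\beta^{-\alpha},\\
&R_k(z)\subseteq G^k(z)+\beta^{D-m+\alpha}\varepsilon B\quad\text{for all }z\in Z,\ k\ge0,\ \varepsilon\le\beta^{-D-\alpha}.
\end{aligned} \tag{20}
$$

For such $\varepsilon$, the attainable sets also stay in $B$.

Given a small $\varepsilon$, let $b$ be the largest integer with $\varepsilon\le(9b)^{-D-3\alpha}$. Then $\beta$ is of order $\varepsilon^{-1/(D+3\alpha)}$. The radius in (20) is at most $\beta^{-m-2\alpha}\le\delta/5$, so (A) holds. As $D=2m$, that radius is also at most $\beta^{-\alpha/2}\sqrt\varepsilon\le\rho/4$, which gives (10).

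Now apply Lemma 2 to the two choices of $Z$ in Proposition 1, and call the resulting maps $G_1$ and $G_2$. The number of invariant sets is at least $b^N$. The numbers in (ii)–(iv) are at least $b^{N+\lambda}$. The set $S$ consists of at most $C\beta^{n\alpha}$ cubes. By (16),

$$
\frac ND=n-1+\frac1r,\qquad\frac{N+\lambda}{D}=n-\frac n{n+1}\Big(1-\frac1r\Big). \tag{21}
$$

For $r=2$, these ratios are $n-\frac12$ and $\kappa$. Since $\alpha$ does not depend on $\ell$, the theorem follows on choosing first $\ell$ large and then $\varepsilon$ small. ∎

*Proof of Theorem 4.* We replace Lemma 3 by a contraction followed by a slow expansion. Consider the $J$ pieces of the program in Proposition 1.

At the points where a $\beta^{-D-4}$-solution from $Z$ can begin the $i$th piece, the time-one map of that piece agrees with a smooth map $g_i$ whose derivatives up to order $r$ are bounded by $C\beta^{\alpha_0}$. Here $\alpha_0$ depends only on $r$. For the delay piece, take its time-one map. For a gate, take the identity plus the explicit displacement of the scaling or shear multiplied by the cut-off function, and compose with the formula for $\iota$.

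Choose similarities $h_1,\dots,h_J$, independent of $b$, that map $B$ onto disjoint balls in $(1,0,\dots,0)+\frac1{10}B$. Set $h_{J+1}=h_1$. After multiplication by fixed cut-off functions, the maps $h_{i+1}\circ g_i\circ h_i^{-1}$ combine into a smooth map $g$ supported in these balls. For large $b$, its derivatives up to order $r$ are bounded by $\beta^{\alpha_0+1}$.

Let $j$ be the least integer with $2^j\ge\beta^{\alpha_0+1}$. Let $\eta$ be a fixed cut-off function that equals $1$ on $0.6B$ and vanishes outside $0.8B$. Define
$$G(x)=2\eta(x)x+2^{-j}g(x).$$
The derivatives of $G$ up to order $r$ are bounded in terms of $n$ and $r$ alone.

Starting at one of the points considered above in $h_i(B)$, the map $G$ first applies $2^{-j}g$ and then doubles the result $j$ times. The points being doubled lie in $0.6B$ if $2^j\varepsilon$ is small. Thus $j+1$ steps of (1) reproduce the $i$th piece, followed by a jump of length at most $2^{j+1}\varepsilon$ in the ball $h_{i+1}(B)$.

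Let $\tilde Z$ be the union of the nominal orbits of $h_1(Z)$. Its cycles correspond to those of $Z$ and are at least as long. Property (b) gives the inclusion in (20) for $\tilde Z$, with a constant $\alpha$ depending only on $r$.

To verify (B), wait until one of the two given points is in $h_1(B)$. If the other is not in that ball, they are separated, since the ball is at a distance independent of $b$ from the rest of $\tilde Z$. Otherwise use (c), at a time between two pieces.

So (20) holds. We conclude from Lemma 2 and (21) as in the previous proof. ∎

The maps in Theorem 3 depend on $\varepsilon$. However, a single $C^2$-diffeomorphism attains both exponents of Theorem 1 along sequences $\varepsilon\to0$. Take disjoint balls of radii $s_j$ that converge to a point. In the $j$th ball place a scaled copy of $G_1$ or $G_2$, alternately, constructed for $M=s_j/j$, $\gamma=1/j$ and a sufficiently small $\varepsilon\le s_j^j$. The second derivatives of the copies tend to zero, so the resulting map is a $C^2$-diffeomorphism.

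## VI. Conclusions

We have determined the worst-case exponents for systems with Lipschitz derivative in dimension $n\ge2$. The exponent is $n-\frac12$ for the number of disjoint robustly invariant sets, and $\kappa=n-n/(2n+2)$ for the number of distinguishable states. The latter also governs safety certificates with connected cells, for systems without inputs and connected initial sets, and it governs certificates with convex cells under condition (10). The quadratic error exploited in [1] therefore does lower the exponent for these problems, but by less than one half.

Other work on the size of finite models addresses different questions. The method of [16] optimizes the aspect ratio of a uniform grid of given cell volume. The lower bounds of [17] concern the average deviation of abstract trajectories from concrete ones, whereas a certificate may use large cells wherever the specification allows. The exponent $n/2$ is the correct one for the max-plus approximation of a semiconvex value function [18]. Theorem 3 shows that it does not carry over to verification on an infinite horizon. A smooth system can use time to maintain structure far finer than the scale $\sqrt\varepsilon$ on which it is almost affine.

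Several questions remain open. Our bounds agree in the exponent only. Without (10), we have not determined the exponent for convex cells, which lies between $\kappa$ and the grid exponent $n$. Theorem 2 bounds the number of cells, but neither the complexity of each cell nor the time needed to find them, and it does not cover controller synthesis. Finally, we do not know whether the lower bounds of Theorem 4 are sharp for $r>2$.
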